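\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vbar}{\overline{V}}

\begin{document}

\title{Batching and a Two-Thirds Law for Playout Bandits with Normal and Viral Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the restless bandit model of Meshram, Gopalan and Manjunath for playlists, with known parameters, one play per step and long term average reward. A normal item recovers its appeal while it rests, and a viral item loses its appeal while it rests. We ask how closely a playlist can approach the value of Whittle's relaxation in a large catalogue, meaning that the relaxation plays each normal item with frequency at most $1/n$. We show that the worst-case relative gap is $n^{-2/3+o(1)}$. More generally, if viral items are forgotten with probability at most $n^{-\theta}$ per step, for fixed $0\le\theta\le1$, the worst-case gap is $n^{-\max\{\theta,2/3\}+o(1)}$. A simple policy that plays normal items in batches attains this rate. The lower bound holds against every policy, on instances that we construct. It rests on a trade-off between the regularity of the normal items and the length of the viral runs. We also show that the worst-case ratio of the average reward Whittle index policy, over instances with a viral item and over initial ages, is exactly $1/2$, however large the catalogue is.
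\keywords{restless multi-armed bandit; playlists; Whittle relaxation; batching; periodic scheduling; Littlewood--Paley inequality}
\end{abstract}

\section{Introduction}

A playlist has to respect the listener's memory. Most songs are enjoyed more after a pause, while a few are enjoyed most when they are repeated at once. Meshram, Gopalan and Manjunath~\cite{MGM} model these \emph{normal} and \emph{viral} items as hidden two-state arms of a restless multi-armed bandit. They solve the single-arm problems that arise from Whittle's relaxation, and compare the resulting index policy with the myopic policy by simulation. Their analysis does not say how much of the relaxed value an actual playlist can earn, or which playlist earns it.

The relaxation asks that each normal item be repeated at its own return time, and that the remaining steps go to a viral item in very long runs. These requests conflict. Playing normal items on time interrupts the viral item, and protecting the viral runs moves the normal items off their return times.

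Suppose that all return times are at least $n$. A natural compromise is to cut time into frames of length $b$ and play the normal items at the start of each frame. The interruptions then cost about $1/b$ per step, and the timing errors cost about $(b/n)^2$. The two costs balance at $n^{-2/3}$.

It is far from clear that this is the best one can do. The frames need not be regular. Different groups of items may use different frames, each fitted to their return times, and frames may be nested at many scales. Our main result is that, in the worst case, no such arrangement improves the exponent $2/3$.

\subsection{Related Literature}

The accuracy of Whittle's relaxation~\cite{Whittle} is usually studied when a fixed fraction of the $N$ arms is played in each step. Weber and Weiss~\cite{WW} proved asymptotic optimality of the index policy under a global attractor condition. Under further or alternative assumptions, the gap per arm is exponentially small~\cite{GGY} or $O(N^{-1/2})$~\cite{Hong}; see the survey~\cite{Nino}. A playlist has one play per step, so these results do not apply.

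For one play per step, Guha, Munagala and Shi~\cite{GMS} obtained a $2$-approximation from a modified index, for a class of arms whose state is revealed by a play. Normal items are close to the recharging bandits of Kleinberg and Immorlica~\cite{KI}, who gave an approximation scheme for concave increasing rewards. Their problem is NP-hard~\cite{KM}. For general nondecreasing rewards, fractions $1/4$ and $1-1/e$ of the optimum were obtained in~\cite{SZZ} and~\cite{PCS}, and an extension appears in~\cite{Fou}. Monotonicity excludes viral items. Non-monotone rewards are studied in~\cite{PBG,Laf}, mainly from the point of view of learning. We know of no earlier rate for the relaxation gap with both kinds of items.

A viral item acts like an arm with a switching cost. Such costs are known to destroy the optimality of index policies~\cite{BS}, and to favour staying with the current arm~\cite{AT}. Nearly regular schedules for items of small frequency are constructed in~\cite{BNP,FHV}, with no requirement that the unused steps form long runs.

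We borrow three ideas. Interleaving randomly shifted arithmetic progressions is the rounding method of~\cite{KI}. Confining Fourier transforms to narrow cones and iterating over scales is how R\"uland and Tribuzio~\cite{RT} bound the energy of microstructures in elasticity. The square function inequality for lacunary directions is classical; see~\cite{NSW,Stein}. The new step is to use the rule of one play per step to bound how densely a class of items can cluster, and to feed this bound into the square function inequality.

\subsection{Contributions}

Let $G(n,p)$ be the largest relative gap between the optimal average reward and the relaxed value, over instances whose relaxed return times are at least $n$ and whose viral items have forgetting probability at most $p$. Section~\ref{sec:model} gives the precise definition.

\begin{enumerate}
\item In Section~\ref{sec:upper} we give a batching policy, which shows that
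\[
G(n,p)\le C\left(\min\{p,n^{-2/3}\}+1/n\right).
\]
\item In Section~\ref{sec:lower} we prove the main result. For every $\varepsilon>0$, all large $n$ and all $p\in(0,1]$,
\[
G(n,p)\ge c_\varepsilon\min\{p,n^{-2/3-\varepsilon}\}.
\]
In the instances used, the number of item types and the share of the viral item depend on $\varepsilon$. The two bounds determine the exponent of $G(n,p)$ for $p\ge1/n$.
\item In Section~\ref{sec:whittle} we show that the average reward index policy of~\cite{MGM} earns at least half of the relaxed value whenever a viral item is present. From suitable initial ages it can earn arbitrarily close to half of the optimum, even as $n\to\infty$.
\end{enumerate}

The lower bound concerns the distance from any playlist to the relaxed value. It is not a lower bound on the distance from the batching policy to the optimal policy.

\section{Preliminaries and Model Description}
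\label{sec:model}

There are $N\ge2$ items, and exactly one is played in each step. Item $i$ has a hidden state in $\{0,1\}$. When played in state $x$, it gives a unit reward with probability $\rho_{i,x}$, where $0<\rho_{i,0}<\rho_{i,1}<1$. Put $\Delta_i=\rho_{i,1}-\rho_{i,0}$. Given the plays, the items evolve independently.
\begin{itemize}
\item A normal (type A) item moves to state $0$ when played. In each step of rest it moves from $0$ to $1$ with probability $p_i\in(0,1)$, and it stays in $1$.
\item A viral (type B) item moves to state $1$ when played. In each step of rest it moves from $1$ to $0$ with the \emph{forgetting probability} $p_i\in(0,1]$, and it stays in $0$.
\end{itemize}

The \emph{age} of an item is the number of steps since its last play. The age at a play is the \emph{gap} of that play, so an immediate repeat has gap $1$. Given the observed history, a play with gap $g$ has expected reward
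\begin{equation}\label{eq:H}
H_i(g)=\begin{cases}
\rho_{i,1}-\Delta_i(1-p_i)^{g-1}&\text{for a normal item,}\\
\rho_{i,0}+\Delta_i(1-p_i)^{g-1}&\text{for a viral item.}
\end{cases}
\end{equation}
Let $V^*$ be the supremum over policies of the upper long term average expected reward. Repeating a sequence of $T$ plays periodically changes its total reward under~\eqref{eq:H} by at most $N$ per period. Hence $V^*$ is also the supremum over periodic playlists.

Whittle's relaxation requires one play per step only on average. For a normal item, extend $H_i$ to real $g\ge1$ by linear interpolation. This function is concave, so the best reward per step at play frequency $f$ is $R_i(f)=fH_i(1/f)$, with $R_i(0)=0$. For a viral item it is $R_i(f)=f\rho_{i,1}$, obtained from ever longer runs. The relaxed value is therefore
\begin{equation}\label{eq:relax}
\Vbar=\max\Big\{\sum_iR_i(f_i):\ f_i\ge0,\ \sum_if_i=1\Big\}\ \ge\ V^*.
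\end{equation}
Given an optimal solution, a normal item with $f_i>0$ has \emph{return time} $\tau_i=1/f_i$. We may assume that at most one viral item has $f_i>0$.

\begin{definition}
An $(n,p)$-instance is one in which every viral item has $p_i\le p$, and~\eqref{eq:relax} has an optimal solution with $f_i\le1/n$ for every normal item. We write $G(n,p)$ for the supremum of $1-V^*/\Vbar$ over all $(n,p)$-instances.
\end{definition}

Throughout, $C$ and $c$ are positive constants that may change from line to line. They are absolute unless a subscript shows a dependence. The lemmas are proved in the Appendix.

\begin{lemma}\label{lem:dual}
Let $(f_i)$ be optimal in~\eqref{eq:relax}. There are $\lambda\in\R$ and $\gamma_i\ge0$ with $\Vbar=\lambda+\sum_i\gamma_i$ such that the penalties
\[
r_i(g)=\lambda+\gamma_ig-H_i(g),\qquad g=1,2,\dots,
\]
are nonnegative, and the following hold.
\begin{enumerate}
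\item If $f_i=0$, then $\gamma_i=0$.
\item If $i$ is normal and $f_i>0$, then $r_i(\lfloor\tau_i\rfloor)=0$.
\item If $i$ is viral and $0<f_i<1$, then $\gamma_i=0$ and $\lambda=\rho_{i,1}$.
\end{enumerate}
\end{lemma}

Consider a playlist of period $P$ that plays item $i_t$ with gap $g_t$ in step $t$. Over one period, the gaps of each played item add up to $P$. Its \emph{loss}, that is, $\Vbar$ minus its average reward, is therefore
\begin{equation}\label{eq:loss}
L=\frac1P\sum_{t=1}^Pr_{i_t}(g_t)+\sum_{i\text{ never played}}\gamma_i .
\end{equation}
The penalty of a normal item is at most quadratic in its timing error.

\begin{lemma}\label{lem:quad}
If $i$ is normal and $0<f_i\le1/4$, then for all $g\ge1$,
\[
r_i(g)\le C\,\Vbar\,\frac{(g-\tau_i)^2+1}{\tau_i^2}.
\]
\end{lemma}

\section{Towards the Relaxed Value}
\label{sec:upper}

Fix an $(n,p)$-instance and an optimal solution as in the definition. Let $F$ be the total frequency of the normal items.

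\medskip\noindent\textbf{Batching policy with frame length $b$.}
\begin{enumerate}
\item For each normal item with $f_i>0$, draw $x_i$ uniformly from $[0,\tau_i)$, independently. Its \emph{due times} are $x_i,\ x_i+\tau_i,\ x_i+2\tau_i,\dots$
\item Frame $j=0,1,\dots$ consists of steps $jb+1,\dots,(j+1)b$. Reserve its first $\lfloor(j+1)bF\rfloor-\lfloor jbF\rfloor$ steps for normal items.
\item In a reserved step, take the earliest due time not yet served, whether or not it has passed, and play its item. In every other step, play the viral item used by the relaxation.
\end{enumerate}
With a priority queue, each step takes $O(\log N)$ operations.

\begin{theorem}[Batching]\label{thm:upper}
Let $n\ge4$. On every $(n,p)$-instance, the long term average expected reward of the batching policy is at least
\[
\left(1-\frac Cn-\frac{Cb^2}{n^2}-\min\Big\{p,\frac1b\Big\}\right)\Vbar .
\]
In particular, $G(n,p)\le C(\min\{p,n^{-2/3}\}+1/n)$.
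\end{theorem}

\begin{proof}
If $F=0$, the viral item is always played and earns $\Vbar$. Assume $F>0$. If the $m$-th reserved step lies in frame $j$, then $jb<m/F\le(j+1)b$. Hence this step is within $b$ of $m/F$.

Take two consecutive due times of item $i$. Let $X$ be the difference of their ranks among all due times. Given $x_i$, the numbers of due times that the other items $i'$ place between them are independent. Each takes at most two values, which are consecutive integers, and has mean $f_{i'}\tau_i$. Its variance is thus at most $f_{i'}\tau_i$. So $X$ has mean $F\tau_i$ and variance at most $F\tau_i$. The corresponding gap $g$ satisfies $|g-X/F|\le2b$, whence
\[
\E(g-\tau_i)^2\le2\tau_i/F+8b^2 .
\]
Item $i$ has bounded gaps and is played $f_iT+O(1)$ times in $T$ steps, where $O(1)$ is independent of $T$. By Lemma~\ref{lem:quad}, the long term expected penalty per step of the normal items is at most
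\[
C\,\Vbar\sum_{i\text{ normal}}f_i\left(\frac1{F\tau_i}+\frac{b^2}{\tau_i^2}\right)\le C\,\Vbar\left(\frac1n+\frac{b^2}{n^2}\right).
\]

If $F<1$, Lemma~\ref{lem:dual} shows that a viral play with gap $g$ has penalty
\[
\Delta_i\left(1-(1-p_i)^{g-1}\right)\le\Vbar\min\{1,p(g-1)\}.
\]
At most one viral play in each frame has $g>1$. In $T$ steps, the numbers $g-1$ add up to at most $T$. So the viral penalty per step is at most $\Vbar\min\{1/b,p\}$.

Every item with $\gamma_i>0$ is played with bounded gaps. As in~\eqref{eq:loss}, the reward in $T$ steps is therefore $T\Vbar$ minus the total penalty, up to $O(1)$. This proves the first claim. For the second, take $b=1$ or $b=\lceil n^{2/3}\rceil$.
\qed
\end{proof}

\section{A Lower Bound for All Policies}
\label{sec:lower}

We first prove a scheduling statement in which no rewards appear. We then build a bandit instance around it.

\subsection{Jitter and run length}

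Consider a playlist of period $P$ on one viral item and $k$ classes of normal items. The items of class $j$ have the integer target gap $\tau_j$. Let $u_0$ be the indicator of the viral steps and $u_j$ that of the steps of class $j$. These are functions on $\Z_P=\Z/P\Z$, and
\begin{equation}\label{eq:one}
u_0+u_1+\dots+u_k=1 .
\end{equation}
In this subsection $\E$ denotes the average over $\Z_P$, and $\|f\|_q=(\E|f|^q)^{1/q}$. Fourier frequencies $\omega$ are multiples of $2\pi/P$ in $(-\pi,\pi]$. Let $g(t)$ be the time from step $t$ to the next play of the same item. The \emph{jitter} of the playlist is
\[
J=\frac1P\sum_{j=1}^k\sum_{t=1}^Pu_j(t)\,|g(t)-\tau_j| .
\]

\begin{theorem}[Jitter against run length]\label{thm:trade}
For every $\alpha\in(0,1/2)$ there are integers $k,n_0$ and a number $\eta>0$ with the following property. Let $n\ge n_0$ and $w$ be integers with $n^\alpha\le w\le n^{1-\alpha}$, and put
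\[
\delta=\frac1{k+1},\qquad\tau_j=n+4^jw\quad(1\le j\le k).
\]
Suppose that, for each class, a periodic playlist plays between $(\delta-\eta)n$ and $(\delta+\eta)n$ distinct items of that class, and that $J\le wn^{-\alpha}$. Then
\[
\|u_0(\cdot-h)-u_0\|_1>\eta\quad\text{for some integer }0<h\le wn^\alpha .
\]
\end{theorem}

Thus, if the jitter is much smaller than $w$, the viral runs have average length at most $2wn^\alpha/\eta$.

To see the idea, write the playlist in rows of length $n$. Class $j$ drifts by $4^jw$ per row, so over many rows it forms parallel stripes, with a different slope for each class. A stripe of one class crosses all the other classes. Its excess density is therefore limited by the room that they leave, which is the local density of the viral item. If that room is small, no class can be dense. But many thin classes with well separated slopes rarely thin out at the same place, so the room stays small when we look at a finer scale. A bounded number of such refinements takes us from windows much longer than $n$ to windows of length at most $wn^\alpha$.

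The statement about separated slopes is the following form of a classical inequality. It is essential that the constant does not depend on $k$.

\begin{lemma}\label{lem:LP}
Let $P,n,w,k$ be positive integers. There are Fourier multiplier operators $T_1,\dots,T_k$ on $\Z_P$, with symbols in $[0,1]$, that have two properties.
\begin{enumerate}
\item The symbol of $T_j$ equals $1$ at every $\omega$ such that $0<w|\omega|\le4^{-k-1}$ and
\[
n\omega\equiv-(4^j+e)w\omega\pmod{2\pi}\quad\text{for some }e\in[-1,1].
\]
\item For $1<q<\infty$ and all functions $f_1,\dots,f_k$ on $\Z_P$,
\[
\Big\|\sum_jT_jf_j\Big\|_q\le C_q\Big\|\Big(\sum_j|f_j|^2\Big)^{1/2}\Big\|_q .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:trade}]
Put $M=\lceil3/\alpha\rceil$. The integer $k$ is chosen at the end and depends only on $M$. If the claim fails for this $k$, there is a sequence of counterexamples with $n\to\infty$ and $\eta\to0$. All $o(1)$ terms refer to this sequence, with $k$ fixed. We often use that uniformly bounded functions which tend to zero in one $L^q$ norm do so in every $L^q$ norm with $q<\infty$.

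Let $A_sf(t)=s^{-1}\sum_{h=0}^{s-1}f(t-h)$. Define the scales
\[
\Lambda=\lfloor n^{\alpha/6}\rfloor,\qquad s_l=w\Lambda^{2(M+1-l)}\quad(0\le l\le M).
\]
Then $s_0/n\to\infty$ and $s_M=w\Lambda^2\le wn^\alpha$. The local densities at scale $s_l$ and their maximum are
\[
u_j^l=A_{s_l}u_j,\qquad Z_l=\max_{0\le j\le k}u_j^l .
\]
By~\eqref{eq:one}, the nonnegative functions $u_0^l,\dots,u_k^l$ add up to $1$.

\medskip\noindent\emph{Step 1: the coarsest and the finest scale.}
Let $N_j=\delta n+o(n)$ be the number of items of class $j$ that are played. As $t\in\Z$ ranges over the plays of this class, the intervals $[t,t+g(t))$ cover every step exactly $N_j$ times. The function $\tau_jA_{\tau_j}u_j$ counts the covering by the intervals $[t,t+\tau_j)$. Hence
\[
\|\tau_jA_{\tau_j}u_j-N_j\|_1\le J=o(n).
\]
Also $\tau_j=n+o(n)$ and $\|A_{s_0}u_j-A_{s_0}A_{\tau_j}u_j\|_\infty\le2\tau_j/s_0=o(1)$. It follows that $\|u_j^0-\delta\|_1=o(1)$ for $j\ge1$. By~\eqref{eq:one} the same holds for $j=0$, and so $\E u_0=\delta+o(1)$.

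Since the playlists are counterexamples, $\|u_0^M-u_0\|_1\le\eta=o(1)$. The function $u_0$ takes only the values $0$ and $1$. Thus, for every fixed $q\ge1$,
\begin{equation}\label{eq:ends}
\E Z_0^q=\delta^q+o(1),\qquad\E Z_M^q\ge\delta-o(1).
\end{equation}

\medskip\noindent\emph{Step 2: the spectrum between two consecutive scales.}
Fix $l<M$, and write $s=s_l$ and $s'=s_{l+1}=s/\Lambda^2$. For $1\le j\le k$ put
\[
d_j=u_j^{l+1}-u_j^l,\qquad D_jf(t)=\frac1m\sum_{a=0}^{m-1}f(t-a\tau_j),\qquad m=\frac{\Lambda^3s}w .
\]
The map $t\mapsto t+g(t)$ permutes the plays of class $j$ modulo $P$. Moving one play by $x$ steps changes its image under $A_\sigma$ by at most $2|x|/(\sigma P)$ in $L^1$. Hence, for every $\sigma\ge1$,
\[
\|A_\sigma u_j(\cdot-\tau_j)-A_\sigma u_j\|_1\le2J/\sigma .
\]
Apply this with $\sigma=s$ and $\sigma=s'$, and add up the successive shifts. We get
\begin{equation}\label{eq:inv}
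\|D_jd_j-d_j\|_1\le4mJ/s'=4\Lambda^5J/w=o(1).
\end{equation}

Let $\langle x\rangle$ be the distance from $x$ to $2\pi\Z$, and define
\[
\Omega_j=\Big\{\omega:\ \frac1{\Lambda s}\le|\omega|\le\frac\Lambda{s'},\quad\langle\omega\tau_j\rangle\le\frac\Lambda m\Big\}.
\]
We claim that the part of $d_j$ with frequencies outside $\Omega_j$ has $L^2$ norm $o(1)$. The symbol of $A_\sigma$ is within $\sigma|\omega|$ of $1$, and has modulus at most $\pi/(\sigma|\omega|)$. So the symbol of $A_{s'}-A_s$ is $O(1/\Lambda)$ wherever the first condition fails. The symbol of $D_j$ has modulus at most $\pi/(m\langle\omega\tau_j\rangle)$. For large $n$ this is below $1/2$ wherever the second condition fails. The claim now follows from Parseval's identity and~\eqref{eq:inv}.

For $\omega\in\Omega_j$ we have $\Lambda^2/m\le w|\omega|\le1/\Lambda$. Consequently $\langle\omega\tau_j\rangle\le w|\omega|/\Lambda$, that is,
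\begin{equation}\label{eq:cone}
n\omega\equiv-(4^j+e)w\omega\pmod{2\pi}\quad\text{with }|e|\le1/\Lambda .
\end{equation}
For $i\ne j$ this gives $\omega\tau_i\equiv(4^i-4^j-e)w\omega$. For large $n$, the modulus of the right side lies between $w|\omega|$ and $\pi$. Hence the symbol of $D_i$ has modulus at most $\pi/\Lambda^2$ on $\Omega_j$, and
\begin{equation}\label{eq:cross}
\|D_id_j\|_2=o(1)\qquad(i\ne j).
\end{equation}

\medskip\noindent\emph{Step 3: a class can use only the room that is left.}
By~\eqref{eq:one},
\begin{equation}\label{eq:room}
\sum_{i=1}^kd_i=u_0^l-u_0^{l+1}\le u_0^l .
\end{equation}
Apply the positive operator $D_j$ and use~\eqref{eq:inv} and~\eqref{eq:cross}. We obtain
\[
0\le u_j^{l+1}\le u_j^l+D_ju_0^l+e_j,
\]
where $e_j$ is uniformly bounded and $\|e_j\|_2=o(1)$. Since $D_j$ is a contraction in $L^q$, we have $\|u_j^{l+1}\|_q\le2\|Z_l\|_q+o(1)$ for every fixed $q\ge1$. So $Y=\max_{1\le j\le k}u_j^{l+1}$ satisfies
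\begin{equation}\label{eq:Y}
\E Y^q\le2^qk\,\E Z_l^q+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: the room grows slowly.}
Take $T_j$ from Lemma~\ref{lem:LP}. By~\eqref{eq:cone}, its symbol equals $1$ on $\Omega_j$ for large $n$. Hence $\|T_jd_j-d_j\|_2=o(1)$. The lemma also shows that $T_jd_j$ is bounded in $L^{4q}$. H\"older's inequality then gives $\|T_jd_j-d_j\|_{2q}=o(1)$. The local densities are nonnegative and add up to $1$, so
\[
\sum_{j=1}^kd_j^2\le\sum_{j=1}^k(u_j^l)^2+\sum_{j=1}^k(u_j^{l+1})^2\le Z_l+Y .
\]
The identity in~\eqref{eq:room} and Lemma~\ref{lem:LP} now give
\[
\|u_0^{l+1}\|_{2q}\le\|Z_l\|_{2q}+C_q\|Z_l+Y\|_q^{1/2}+o(1).
\]
Raise this to the power $2q$. Use~\eqref{eq:Y}, the bounds $Z_l,Y\le1$, and $Z_{l+1}=\max\{u_0^{l+1},Y\}$. The result is
\begin{equation}\label{eq:rec}
\E Z_{l+1}^{2q}\le C_q\,k\,\E Z_l^q+o(1),
\end{equation}
where $C_q$ does not depend on $k$.

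\medskip\noindent\emph{Step 5: iteration.}
Apply~\eqref{eq:rec} with $q=2^l(M+2)$ for $l=0,\dots,M-1$. Together with~\eqref{eq:ends}, this yields
\[
\delta-o(1)\le\E Z_M^{2^M(M+2)}\le C_Mk^M\delta^{M+2}+o(1)\le C_M\delta^2+o(1).
\]
Here $C_M$ depends only on $M$. Choosing $k+1>C_M$ gives a contradiction.
\qed
\end{proof}

\subsection{The relaxation gap}

We can now prove the main result.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and integers $k,n_1$ such that the following holds. For every integer $n\ge n_1$ and every $p\in(0,1]$ there is an $(n,p)$-instance, with one viral item and $k$ types of normal items, on which
\[
V^*\le\Vbar-c_\varepsilon\min\{p,n^{-2/3-\varepsilon}\}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:trade} with $\alpha=\varepsilon/3$ and $w=\lfloor n^{2/3}\rfloor$. This gives $k,\eta,\delta$ and the $\tau_j$. We take $n$ large, so that $n\le\tau_j\le2n$.

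\medskip\noindent\emph{The instance.}
The viral item has $\rho_0=1/4$, $\rho_1=1/2$ and forgetting probability $p$. Class $j$ consists of $\lfloor\delta\tau_j\rfloor$ identical normal items with $\rho_0=1/4$ and $\rho_1=3/4$. Their recovery probability $p_j\in[1/\tau_j,2/\tau_j]$ solves
\begin{equation}\label{eq:pj}
(1-p_j)^{\tau_j-1}(1+\tau_jp_j)=1/2 .
\end{equation}
A solution exists for large $n$, because the left side tends to $2/e>1/2$ and $3/e^2<1/2$ at the two ends of the interval.

By~\eqref{eq:pj}, the line through the graph of $H_j$ at $\tau_j$ and $\tau_j+1$ has intercept $\lambda=1/2$. Its slope is
\[
\gamma_j=\tfrac12p_j(1-p_j)^{\tau_j-1}\ge c/n .
\]
By concavity this line lies above $H_j$. Thus $R_j(f)\le\lambda f+\gamma_j$, with equality at $f=1/\tau_j$. The viral item has $R(f)=\lambda f$, and we give it $\gamma=0$. It is therefore optimal in~\eqref{eq:relax} to give every item of class $j$ the frequency $1/\tau_j$, and the rest to the viral item. So this is an $(n,p)$-instance, and~\eqref{eq:loss} holds with these multipliers.

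Suppose that some periodic playlist has loss $L\le c_\varepsilon\min\{p,n^{-2/3-\varepsilon}\}$, where $c_\varepsilon\le1$. We show that it contradicts Theorem~\ref{thm:trade}.

\medskip\noindent\emph{Almost all items are played.}
By~\eqref{eq:loss}, at most $CnL=o(n)$ normal items are never played. Hence $\delta n+o(n)$ items of each class are played.

\medskip\noindent\emph{The jitter is small.}
The convex function $r_j$ vanishes at $\tau_j$ and $\tau_j+1$. Its second difference at $g$ is $\frac12p_j^2(1-p_j)^{g-2}$, which is at least $c/n^2$ for $2\le g\le4n$. For every integer $1\le x\le n/2$ and every $g\ge1$, it follows that
\[
r_j(g)\ge\frac{cx}{n^2}\left(|g-\tau_j|-x\right).
\]
So $J\le x+Cn^2L/x$. With $x=\lceil n^{2/3-\varepsilon/2}\rceil$ we get $J\le Cn^{2/3-\varepsilon/2}$. This is at most $wn^{-\alpha}$ for large $n$.

\medskip\noindent\emph{The viral indicator changes slowly.}
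Suppose first that the viral item is played. A maximal run of $\ell$ normal steps is followed by a viral play with penalty
\[
\tfrac14\left(1-(1-p)^\ell\right)\ge c\min\{1,p\ell\}.
\]
A shift by $h$ changes the indicator of this run in at most $2\min\{\ell,h\}$ steps. Moreover $\min\{\ell,h\}\le(h+1/p)\min\{1,p\ell\}$. Summing over the runs gives, for $0<h\le wn^\alpha$,
\[
\|u_0(\cdot-h)-u_0\|_1\le CL(h+1/p)\le Cc_\varepsilon .
\]
If the viral item is never played, the left side is zero. For $c_\varepsilon$ small enough, the bound is at most $\eta$. This contradicts Theorem~\ref{thm:trade}.
\qed
\end{proof}

Since $\Vbar\le1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the exponent.

\begin{corollary}[Two-thirds law]\label{cor:law}
For fixed $\theta\in[0,1]$, as $n\to\infty$,
\[
G(n,n^{-\theta})=n^{-\max\{\theta,\,2/3\}+o(1)} .
\]
In particular $G(n,1)=n^{-2/3+o(1)}$. If $2/3<\theta\le1$, then $G(n,n^{-\theta})=\Theta(n^{-\theta})$, with constants depending on $\theta$.
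\end{corollary}

\begin{remark}
The threshold is a viral memory of about $n^{2/3}$ steps. If viral items are remembered for longer, then the policy without batching, $b=1$, already attains the worst-case exponent in the range of Corollary~\ref{cor:law}. If they are forgotten sooner, frames of length $n^{2/3}$ attain it.
\end{remark}

\section{Comparison: Whittle Index and Batching Policies}
\label{sec:whittle}

The average reward index of a viral item is $\rho_{i,1}$ at every age. That of a normal item of age $g$ is
\begin{equation}\label{eq:W}
W_i(g)=(g+1)H_i(g)-gH_i(g+1)=\rho_{i,1}-\Delta_i(1-p_i)^{g-1}(1+gp_i).
\end{equation}
These are the limits of the discounted indices of~\cite{MGM} as the discount factor tends to $1$.\footnote{The average reward formula printed in~\cite{MGM} has a factor $K$ where this limit gives $K+1$.} The index policy plays an item of largest index, and breaks ties by a fixed order. We let every item start with an arbitrary finite age.

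\begin{theorem}[The index policy]\label{thm:whittle}
On every instance with at least one viral item, the index policy has long term average reward at least $\Vbar/2$. For every $\beta\in(0,1/4)$ and every large even $n$, there are an $(n,1)$-instance and initial ages for which it earns at most $(1/2+2\beta)V^*$.
\end{theorem}

\begin{proof}
Let $\mu$ be the largest index of a viral item. For a normal item, $W_i$ increases strictly to $\rho_{i,1}$. For $\nu\ge\mu$, let $\tau_i(\nu)$ be the least $g$ with $W_i(g)\ge\nu$, or $\infty$ if there is none. Put
\[
\gamma_i(\nu)=\sup_{g\ge1}\frac{H_i(g)-\nu}g,\qquad Q(\nu)=\sum_{i\text{ normal}}\frac1{\tau_i(\nu)} .
\]
The quotient at $g$ exceeds the quotient at $g+1$ by $(W_i(g)-\nu)/(g(g+1))$. So the supremum is attained at $\tau_i(\nu)$ if $\nu<\rho_{i,1}$, and is zero otherwise. Hence $\gamma_i(\nu)=\int_\nu^1dx/\tau_i(x)$.

Weak duality gives $\Vbar\le\nu+\sum_i\gamma_i(\nu)$ for every $\nu\ge\mu$. Since $Q$ is nonincreasing, minimising over $\nu$ gives
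\begin{equation}\label{eq:layer}
\Vbar\le\mu+\int_\mu^1\min\{1,Q(\nu)\}\,d\nu .
\end{equation}
The policy plays a normal item only if $W_i(g)\ge\mu$. Such a play earns
\begin{equation}\label{eq:cake}
H_i(g)=W_i(g)+g\,\gamma_i(W_i(g))=\mu+\int_\mu^1\min\{1,g/\tau_i(\nu)\}\,d\nu .
\end{equation}

Consider $T$ steps. Only one viral item is ever played. After the first step, the term $\mu$ is missed only by a viral play that follows a normal play. So it is earned at least $T/2-1$ times.

Next fix $\nu>\mu$, and let $S(\nu)$ be the sum of the integrand in~\eqref{eq:cake} over all normal plays. Let $yT$ be the number of steps in which some normal item has index at least $\nu$. Each such step contributes $1$, so $S(\nu)\ge yT$. In the other steps, every normal item $i$ has age below $\tau_i(\nu)$. A gap $g$ of that item contains at most $\min\{g,\tau_i(\nu)\}$ of these steps. Allowing for the last, unfinished gap of each item, we get $S(\nu)\ge(1-y)TQ(\nu)-N$. The two bounds give
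\[
S(\nu)\ge\tfrac12T\min\{1,Q(\nu)\}-N .
\]
Integrating over $\nu$ and using~\eqref{eq:layer} proves the first claim.

For the second claim, take a viral item with $\rho_0=\beta$, $\rho_1=1/2$ and forgetting probability $1$. Take $n/2$ identical normal items with $\rho_0=1/2-\beta$ and $\rho_1=1/2+\beta$. Let their recovery probability be slightly above the solution of~\eqref{eq:pj} with $n$ in place of $\tau_j$, so that
\[
W(n-1)<1/2<W(n).
\]
With multiplier $1/2$, the relaxation gives each of them frequency $1/n$. Start them at ages $2,4,\dots,n$. The index policy then alternates forever between a normal item and the viral item. It earns at most $1/4+\beta$ per step, whereas the viral item alone earns $1/2$.
\qed
\end{proof}

On the instances of the second claim, the batching policy with $b=\lceil n^{2/3}\rceil$ earns a fraction $1-O(n^{-2/3})$ of the optimum. The index policy plays every item at its relaxed frequency there. It loses half of the reward solely through the order of the plays.

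\section{Conclusion}

We determined the worst-case exponent of the gap between the best playlist and Whittle's relaxation, in the average reward model with normal and viral items. When return times are at least $n$, the gap is $n^{-2/3+o(1)}$, and regular batching attains it. The exponent improves only if viral items are remembered for more than about $n^{2/3}$ steps. The average reward index policy does not batch, and its worst-case ratio in the presence of a viral item is $1/2$.

Two questions remain open. We do not know whether the factor $n^{-\varepsilon}$ in Theorem~\ref{thm:lower} can be removed. Also, our instances give the viral item a share that shrinks with $\varepsilon$. We do not know the exponent when this share is fixed, say at $1/2$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:dual}}

Each $R_i$ is concave and continuous on $[0,1]$. The maximum of $\sum_iR_i(f_i)$ over $f\in[0,1]^N$ with $\sum_if_i=z$ is a concave function of $z\in[0,N]$. Since $N\ge2$, it has a supergradient $\lambda$ at $z=1$. Then each $f_i$ maximises $R_i(f)-\lambda f$ on $[0,1]$. Let $\gamma_i$ be this maximum. We have $\gamma_i\ge0$, with equality if $f_i=0$, and $\Vbar=\lambda+\sum_i\gamma_i$.

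For a normal item, $R_i(1/g)\le\lambda/g+\gamma_i$ says that $r_i(g)\ge0$ for real $g\ge1$. Equality holds at $\tau_i$ if $f_i>0$. Since $r_i$ is linear between consecutive integers, it then also vanishes at $\lfloor\tau_i\rfloor$.

For a viral item, $H_i(g)\le\rho_{i,1}\le\lambda+\gamma_i\le\lambda+\gamma_ig$. If $0<f_i<1$, the linear function $(\rho_{i,1}-\lambda)f$ has an interior maximum, so it is identically zero.
\qed

\subsection{Proof of Lemma~\ref{lem:quad}}

Drop the index $i$, and put $\kappa=\lfloor\tau\rfloor\ge4$ and $\ell=\lfloor\kappa/2\rfloor$. The second difference
\[
d(g)=r(g+1)-2r(g)+r(g-1)=\Delta p^2(1-p)^{g-2},\qquad g\ge2,
\]
is positive and decreasing. Since $r\ge0$ and $r(\kappa)=0$, we have $0\le r(\kappa\pm1)\le d(\kappa)$. Also $r(1)\le\lambda+\gamma\le\Vbar$. Summing the second differences twice gives
\[
\Vbar\ge r(1)\ge\sum_{g=2}^{\kappa-1}(g-1)d(g)\ge\tfrac12\ell(\ell-1)d(\ell).
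\]
Hence $d(g)\le d(\ell)\le C\Vbar/\kappa^2$ for $g\ge\ell$. Summing outwards from $\kappa$, we get $r(g)\le d(\ell)(g-\kappa)^2$ for $g\ge\ell$. For $g<\ell$, convexity gives
\[
r(g)\le r(1)\le4\Vbar(g-\kappa)^2/\kappa^2 .
\]
The lemma follows because $|\kappa-\tau|<1$ and $\kappa\ge\tau/2$.
\qed

\subsection{Proof of Lemma~\ref{lem:LP}}

We use three classical results. Let $1<q<\infty$, and let $\psi$ be a smooth function on $\R^2$ with compact support in $(-1,1)^2$.
\begin{enumerate}
\item[(a)] \emph{Marcinkiewicz multiplier theorem} \cite[Chapter IV, Section 6]{Stein}. If $|\xi^a\zeta^b\partial_\xi^a\partial_\zeta^b\psi(\xi,\zeta)|\le B$ for $a,b\in\{0,1\}$, then $\psi$ is a Fourier multiplier on $L^q(\R^2)$ of norm at most $C_qB$.
\item[(b)] \emph{Sampling} \cite[Proposition 2.1]{MSW}. The $2\pi$-periodic extension $\psi^{\rm per}$ is a Fourier multiplier on $\ell^q(\Z^2)$. Its norm is at most a constant times the norm of $\psi$ on $L^q(\R^2)$.
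\item[(c)] \emph{Transference} \cite{CW}. Let $K\in\ell^1(\Z^2)$, and let $S_1,S_2$ be commuting invertible measure-preserving transformations. Then $f\mapsto\sum_{a,b}K(a,b)\,f\circ S_1^aS_2^b$ has $L^q$ norm at most that of convolution with $K$ on $\ell^q(\Z^2)$.
\end{enumerate}
Let $K$ be the convolution kernel of $\psi^{\rm per}$, which is summable because $\psi$ is smooth. Apply (c) to the shifts $t\mapsto t-1$ and $t\mapsto t-n$ of $\Z_P$. We conclude that the operator on $\Z_P$ with symbol $\psi^{\rm per}(\omega,n\omega)$ has $L^q$ norm at most $C_qB$, whatever $P$ and $n$ are.

Fix smooth functions $\chi,\varphi:\R\to[0,1]$. Let $\chi$ have compact support in $(1/2,2)$ and equal $1$ on $[3/4,5/4]$. Let $\varphi$ have compact support in $(-1,1)$ and equal $1$ on $[-1/2,1/2]$. Define
\[
\psi_j(\xi,\zeta)=\chi\Big(\frac{-\zeta}{4^jw\xi}\Big)\,\varphi(\xi)\,\varphi(\zeta)\,\big(1-\varphi(P\xi)\big),
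\]
and let $T_j$ have the symbol $\psi_j^{\rm per}(\omega,n\omega)$. The last factor makes $\psi_j$ vanish near $\xi=0$, so $\psi_j$ is smooth. That factor equals $1$ at every nonzero frequency $\omega$. Under the conditions of the first property, the other three factors equal $1$ at $(\xi,\zeta)=(\omega,-(4^j+e)w\omega)$. This proves the first property.

The condition in (a) is invariant under separate dilations of $\xi$ and $\zeta$. So each factor of $\psi_j$, and hence $\psi_j$, satisfies it with an absolute constant. The supports of the $\psi_j$ are disjoint. Therefore $\sum_j\pm\psi_j$ satisfies the condition with the same constant, and
\[
\Big\|\sum_j\pm T_jh\Big\|_{q'}\le C_q\|h\|_{q'}
\]
for all signs, where $1/q+1/q'=1$. Averaging over the signs and using Khintchine's inequality gives $\|(\sum_j|T_jh|^2)^{1/2}\|_{q'}\le C_q\|h\|_{q'}$. The $T_j$ are self-adjoint. By the Cauchy--Schwarz and H\"older inequalities,
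\[
\Big|\E\Big[\overline h\sum_jT_jf_j\Big]\Big|=\Big|\E\sum_jf_j\overline{T_jh}\Big|\le C_q\Big\|\Big(\sum_j|f_j|^2\Big)^{1/2}\Big\|_q\|h\|_{q'} .
\]
Taking the supremum over $\|h\|_{q'}\le1$ proves the second property.
\qed

\end{document}
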